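\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\rcast}{\mathrm{rcast}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Spanning Forest and Connectivity in Two Rounds\\ of a Limited Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the congested clique with range $r$, each of $n$ nodes sends an $O(\log n)$-bit message to every other node in a round, and at most $r$ of its messages are distinct. Jurdzi\'nski and Nowicki computed a spanning forest with range $2$ and optimal total edge capacity $O(\log n)$ in $O(\log^* n)$ rounds. They asked how the number of rounds trades against the capacity.

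We answer this question for randomized spanning forest algorithms on unweighted graphs, for every range $r\ge 2$. \emph{Two} rounds with range $2$ and capacity $O(\log n)$ suffice for all nodes to learn a spanning forest with high probability, using private coins and unrestricted local computation. One round is known to require capacity $\Omega(\log^3 n)$. So the randomized round complexity of the problem is exactly two, also in the usual unicast model. The same holds for exact edge connectivity with small constant error probability.

The main tool is a sampling theorem: if every node of a simple graph picks $k\ge4$ random incident edges, then in expectation only $O(n/k)$ edges join different components of the picked subgraph. Holm, King, Thorup, Zamir and Zwick proved this for $k$ at least a large constant times $\log n$, and conjectured it for smaller $k$.
\end{abstract}

\section{Introduction}

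The congested clique is a synchronous network of $n$ nodes with a link between every two of them. A link carries $O(\log n)$ bits per round. In the \emph{unicast} variant the messages leaving a node are arbitrary, and in the \emph{broadcast} variant they must all be equal. Becker et al.~\cite{BARR} interpolated between the two by bounding the \emph{range}, which is the number of distinct messages that a node sends in a round.

Jurdzi\'nski and Nowicki~\cite{JN17} showed that range $2$ already allows fast connectivity algorithms which use the asymptotically smallest possible number of bits per link. Their algorithms are adaptive: they merge components in many successive phases. They asked how adaptiveness is related to the amount of communication, measured either per link or as the total length of all messages. We show that, for randomized spanning forest algorithms, the second round already gives all the asymptotic savings that adaptiveness can give.

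\subsection{The model}

We write $\rcast(n,r)$ for the congested clique with $n$ nodes, range $r$ and messages of $O(\log n)$ bits. Thus $r=1$ is the broadcast model and $r=n$ is the unicast model. Local computation is unrestricted. Unless stated otherwise, nodes have private random bits only. An algorithm succeeds \emph{with high probability} if its error probability is at most $n^{-c}$, where the constant $c$ can be chosen freely and affects only the constants in the $O$-notation. We assume throughout that $n$ is large enough in terms of all constants. For smaller $n$, the nodes can broadcast their inputs.

\paragraph{Graph problems in the congested clique model}
The input is a simple, undirected, unweighted graph $G=(V,E)$ on the nodes $V=\{1,\dots,n\}$ of the network. A node knows $n$, its own ID and the IDs of its neighbors. In the \emph{spanning forest} problem, all nodes have to output the same forest, consisting of a spanning tree of each component of $G$. This also solves the \emph{connected components} problem and the \emph{connectivity} problem (is $G$ connected?). In all problems, every node has to output the answer.

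\paragraph{Complexity measures}
Following~\cite{JN17}, the \emph{edge capacity} of a round is the largest length of a message allowed in it. The \emph{total edge capacity} of an algorithm is the sum of these numbers over all rounds. We also consider broadcast algorithms whose messages are self-delimiting strings of unrestricted length. The \emph{volume} of an execution of such an algorithm is the total length of its messages, each broadcast being counted once.

The following lower bounds are known. Part (a) is a counting argument, as in~\cite[Fact~2]{JN17}, and part (b) follows from a theorem of Yu~\cite{Yu}. The Appendix has the short derivations.

\begin{fact}\label{f:lower}
Consider algorithms with error probability at most $1/4$, with arbitrary range, and possibly with shared randomness.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item In any number of rounds, the connected components problem requires total edge capacity $\Omega(\log n)$. Broadcast algorithms for it require expected volume $\Omega(n\log n)$.
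\item In one round, the connectivity problem requires edge capacity $\Omega(\log^3 n)$. One-round broadcast algorithms for it require expected volume $\Omega(n\log^3 n)$.
\end{enumerate}
\end{fact}

\subsection{Related work}

In the unicast model, the round complexity of connectivity and of minimum spanning forest (MSF) went down from $O(\log\log n)$~\cite{LPPP} through $O(\log\log\log n)$~\cite{HPPSS} and $O(\log^* n)$~\cite{GP} to $O(1)$. The constant bound was obtained first with randomization~\cite{JN18} and then deterministically~\cite{Now}. These two algorithms have several stages, rely on Lenzen's routing~\cite{Len}, and do not restrict the range. Edge connectivity can also be computed in $O(1)$ unicast rounds~\cite{GNT}. For range $2$ and total edge capacity $O(\log n)$, Jurdzi\'nski and Nowicki~\cite{JN17} gave a randomized $O(\log^* n)$-round spanning forest algorithm and a deterministic $O(\log\log n)$-round MSF algorithm.

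With shared randomness, one round of $O(\log^3 n)$-bit broadcasts suffices to find a spanning forest~\cite{AGM}. This is optimal for spanning forest~\cite{NY} and even for connectivity~\cite{Yu}. Robinson~\cite{Rob} proved that MSF needs at least two unicast rounds even if each edge only has to be output by one of its endpoints. We are not aware of an earlier two-round connectivity algorithm with $O(\log n)$-bit messages, for any range.

Holm et al.~\cite{HKTZZ} studied the subgraph obtained when each node picks $k$ random incident edges. They proved that the expected number of edges between its components is $O(n/k)$ when $k\ge C\log n$ for a large constant $C$, and that no better bound is possible. They conjectured the same bound for smaller $k$, possibly for all $k\ge2$. Their theorem gives a two-round broadcast algorithm of expected volume $O(n\log^2 n)$. It has also been used for query algorithms with few rounds~\cite{ACK}.

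\subsection{Our results}

We construct a two-round spanning forest algorithm in $\rcast(n,2)$ which has total edge capacity $O(\log n)$ and succeeds with high probability (Theorem~\ref{t:main}). In the first round, the messages of a node differ in a single bit. The second round is a broadcast. By Fact~\ref{f:lower}, neither the number of rounds nor the order of the capacity can be lowered. So the $O(\log^* n)$ bound of~\cite{JN17} can be improved to two and no further.

The main difficulty is that the first round can make only $O(1)$ edges per node known to everybody, and these have to be chosen before any communication. We prove the conjecture of Holm et al.\ for all $k\ge4$ (Theorem~\ref{t:picks}), which shows that random edges are good enough. The cases $k=2,3$ are not covered. An immediate consequence is an always correct two-round broadcast algorithm of optimal expected volume $O(n\log n)$, in which some nodes may send long messages (Corollary~\ref{c:volume}).

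Finally, we compute the exact edge connectivity in two rounds of $\rcast(n,2)$, with any prescribed constant error probability (Theorem~\ref{t:cut}).

The algorithms with range $2$ use tables of polynomial size that do not depend on the input graph. We prove that these tables exist, and the nodes can find them by exhaustive search. With shared randomness they are not needed.

\section{Graph terminology and tools for capacity/range reduction}\label{s:tools}

Let $N(v)$ be the set of neighbors of $v$ in $G$, and let $d(v)=|N(v)|$. We order the nodes by degree: $u\prec v$ if $d(u)<d(v)$, or if $d(u)=d(v)$ and $u<v$. For $U\subseteq V$, let $\partial U$ be the set of edges of $G$ with exactly one endpoint in $U$. If $H$ is a subgraph of $G$ with node set $V$, its components are called \emph{clusters}. An edge of $G$ is \emph{crossing} if its endpoints lie in different clusters.

\subsection{Linear sketches}

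We use the standard deterministic sketches given by power sums. Let $\ell=\lceil\log_2 n\rceil$, and identify the unordered pairs of nodes with distinct nonzero elements of the field $GF(2^{2\ell})$. For a set $F$ of pairs, let
\[
\sigma_t(F)=\Big(\sum_{e\in F}e,\ \sum_{e\in F}e^2,\ \dots,\ \sum_{e\in F}e^{2t}\Big).
\]
This is a string of $4t\ell$ bits.

\begin{fact}\label{f:sketch}
The sketch of the symmetric difference of two sets is the xor of their sketches. In particular, $\sigma_t(\partial U)$ is the xor of $\sigma_t(\partial\{v\})$ over $v\in U$. Distinct sets of at most $t$ pairs have distinct sketches $\sigma_t$.
\end{fact}
\begin{proof}
The field has characteristic two. Any $2t$ or fewer vectors $(e,e^2,\dots,e^{2t})$ with distinct nonzero $e$ are linearly independent, by the Vandermonde determinant.
\end{proof}

\subsection{Tools for capacity and range reduction}

We will have to announce a set of $O(n)$ edges in the second round. The set is determined only at the end of the first round, and its edges may be concentrated on few nodes. It is then too late to balance the load. Therefore we spread the \emph{whole} adjacency matrix over the network in advance.

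Let $h=\lfloor n/2\rfloor$. Fix an orientation of all pairs of nodes in which all in-degrees and out-degrees are at most $h$. (Take a regular tournament on $2h+1$ nodes, and delete one node if $n$ is even.) Fix also disjoint sets $A,B\subseteq V$ of size $h$, and a set $Z\subseteq B$ of size $\lfloor n^{0.95}\rfloor$.

A \emph{layout} of a node consists of an injection from its outgoing pairs to $A$ and an injection from its incoming pairs to $B$. For now, all these injections are uniformly random and independent, and they are known to all nodes after the first round. A pair $e$ oriented from $u$ to $v$ is mapped to a node $A(e)\in A$ by $u$ and to a node $B(e)\in B$ by $v$.

In the \emph{distribution step}, $u$ sends to $A(e)$ one bit saying whether $e\in E$, and $v$ sends the same bit to $B(e)$ unless $B(e)\in Z$. A node which receives this bit is a \emph{holder} of $e$. Each node sends at most one bit to each other node, and the links into $Z$ remain free.

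A random injection into a set of size $h$ maps $j$ given elements into a given subset of size $s$ with probability at most $(s/h)^j$. Hence, for distinct pairs $e_1,\dots,e_j$ and sets $A'\subseteq A$, $B'\subseteq B$,
\begin{equation}\label{e:layout}
\Pr\big[A(e_i)\in A'\text{ and }B(e_i)\in B'\text{ for all }i\big]\le\left(\frac{|A'|\,|B'|}{h^2}\right)^{j}.
\end{equation}

Suppose that $F\subseteq E$ and that each holder can tell which of its edges belong to $F$. Let $F_w$ be the set of edges of $F$ held by $w$. Algorithm~\ref{a:recover} announces $F$ in one broadcast round. It decodes by peeling, as in invertible Bloom lookup tables~\cite{GM} and in the reconstruction of degenerate graphs~\cite{BMNRST}.

\begin{algorithm}[h]
\caption{Recover$(F)$, with a constant parameter $b$}\label{a:recover}
\begin{algorithmic}[1]
\State each $w\in(A\cup B)\setminus Z$ broadcasts $|F_w|$ and $\sigma_{3b}(F_w)$
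\State $S\gets(A\cup B)\setminus Z$, \ $F'\gets\emptyset$ \Comment{the rest is local computation}
\While{some $w\in S$ satisfies $|F_w\setminus F'|\le 3b$}
\State decode $F_w\setminus F'$ from its sketch, add it to $F'$, and remove $w$ from $S$
\EndWhile
\State \textbf{return} $F'$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:recover}
Let $a,c\ge1$ be constants and let $b=\lceil15a+20(c+2)\rceil$. If $F$ is independent of the layouts and $|F|\le an$, then Algorithm~\ref{a:recover} returns $F$ with probability at least $1-n^{-c}$. It uses one round with range $1$ and edge capacity $O(\log n)$.
\end{proposition}
\begin{proof}
The layouts determine $F_w\cap F'$. So every node can compute the size and the sketch of $F_w\setminus F'$, and each decoding is correct by Fact~\ref{f:sketch}. Each of the following properties fails with probability at most $n^{-c}/2$.
\begin{enumerate}[label=(\alph*),topsep=2pt]
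\item \emph{For every nonempty $S\subseteq A\cup B$, fewer than $b|S|$ edges $e\in F$ have $A(e),B(e)\in S$.}

Let $m=2h$, so that $|F|\le2am$. For $|S|=s$ we have $|S\cap A|\,|S\cap B|/h^2\le(s/m)^2$. By~\eqref{e:layout}, the probability that some set of size $s$ violates the property is at most
\[
\binom ms\binom{|F|}{bs}\Big(\frac sm\Big)^{2bs}
\le\Big(\frac{\mathrm e m}{s}\Big)^{s}\Big(\frac{2\mathrm e as}{bm}\Big)^{bs}
\le\Big(\frac{s}{\mathrm e m}\Big)^{(b-1)s}
\le(\mathrm e m)^{-(b-1)}.
\]
We used $b\ge2\mathrm e^2a$ and the fact that $(s/(\mathrm e m))^s$ decreases on $[1,m]$. Now sum over $s$.

\item \emph{For every $w\in A$, fewer than $b$ edges $e\in F$ have $A(e)=w$ and $B(e)\in Z$.}

By~\eqref{e:layout}, this fails with probability at most $n(|F|\,|Z|/h^2)^b\le n(5an^{-0.05})^b=O(n^{-c-1})$.
\end{enumerate}
Assume both properties, and let $S\ne\emptyset$ be the current set in the algorithm. Each edge $e\in F\setminus F'$ has $A(e)\in S$ and $B(e)\in S\cup Z$. Therefore $\sum_{w\in S}|F_w\setminus F'|\le2b|S|+b|S|$, and the loop continues. It ends with $S=\emptyset$. Then $F'=F$, because every edge has a holder in $A$.
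\end{proof}

A random layout is too long to be broadcast. We shorten it by applying Newman's argument~\cite{New} to each node separately.

\begin{proposition}\label{p:table}
Consider an algorithm with random layouts in which the first-round messages of a node do not depend on the layouts of other nodes. For each integer constant $c\ge1$, it can be implemented with private coins so that each node broadcasts $O(\log n)$ additional bits in the first round and the error probability grows by at most $n^{-c}$.
\end{proposition}
\begin{proof}
Fix a node $v$. Given $G$ and the layouts of all other nodes, the error probability is a function of the layout of $v$ with values in $[0,1]$. A node has at most $n^n$ layouts, so there are at most $(2n)^{n^2}$ such functions. Draw a table of $n^{2c+5}$ independent uniform layouts of $v$. By Hoeffding's inequality, the average of one function over the table differs from its true mean by more than $n^{-c-1}$ with probability at most $2\exp(-2n^3)$. So some table is accurate for all the functions. All nodes agree on the lexicographically first such table.

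Each node now chooses a random entry of its table and broadcasts the index. Replace the uniform layouts by these choices one node at a time. Each of the $n$ replacements changes the error probability by at most $n^{-c-1}$.
\end{proof}

\section{Connected components of random picks}\label{s:picks}

A \emph{pick} of a node $u$ is a uniformly random neighbor of $u$, together with the edge leading to it. All picks are independent. Isolated nodes make no picks and play no role, so in this section we assume that there are none.

The \emph{weight} of a subgraph $H$ is
\[
W(H)=\sum_{C}\max_{v\in C}d(v),
\]
where $C$ ranges over the clusters of $H$ and degrees are taken in $G$. The broadcast algorithm of~\cite{JN17} selects two edges per node so that each node $v$ lies in a cluster of more than $d(v)$ nodes (see~\cite[Lemma~4.2]{Now}). This gives weight at most $n$, but the selection depends on earlier rounds of communication. We first show that three picks per node give expected weight $O(n)$ without any communication. Then we show that further picks turn small weight into few crossing edges.

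\subsection{The weight after three picks}

In this subsection every node makes three picks, and we reveal them in the order $\prec$. Let $H_v$ be the graph on $V$ formed by the picks of the nodes $u\prec v$. Let $H_v^+$ be $H_v$ together with the picks of $v$. We use the following notation.
\begin{itemize}[noitemsep,topsep=2pt]
\item $C_v$ is the cluster of $v$ in $H_v$. We set $I_v=1$ if $v$ is the last node of $C_v$ with respect to $\prec$, and $I_v=0$ otherwise.
\item The node $v$ \emph{survives} if it is the last node of its cluster in $H_v^+$.
\item A neighbor $u$ of $v$ is \emph{trapped for $v$} if all nodes of the cluster of $u$ in $H_v$ strictly precede $v$.
\item $\varphi_v$ is the fraction of the neighbors of $v$ that lie in $C_v$, $\tau_v$ is the fraction that are trapped for $v$, and $\psi_v=\varphi_v+\tau_v\le 1$.
\item $\up_v(u)$ is the number of neighbors $x$ of $u$ with $x\succ v$, and
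\[
R_v=\sum_{u\in C_v\setminus\{v\}}\frac{\up_v(u)}{d(u)}.
\]
\end{itemize}
A node $v$ survives exactly when $I_v=1$ and each of its picks lies in $C_v$ or is trapped for $v$. So
\begin{equation}\label{e:survive}
\Pr[v\text{ survives}\mid\text{the picks of all }u\prec v]=I_v\,\psi_v^3 .
\end{equation}
The last node of every final cluster survives. Thus it is enough to bound the total degree of the surviving nodes. We treat the contributions of $\varphi_v$ and $\tau_v$ separately. Both bounds rest on the next lemma, which says that a cluster with many chances to pick a node after $v$ rarely misses them all.

\begin{lemma}\label{l:explore}
For each node $v$ we have $\Ex[I_v\exp(2R_v)]\le1$. The same bound holds conditionally on the event that a given neighbor $u$ is trapped for $v$, if this event has positive probability.
\end{lemma}
\begin{proof}
For the first claim let $Q=\emptyset$. For the second, condition further on the cluster $Q$ of $u$ in $H_v$ and on the picks of its nodes. In both cases all nodes of $Q$ precede $v$. The picks of the other nodes $w\prec v$ are independent, and each is uniform on $N(w)\setminus Q$.

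We explore $C_v$. Initially only $v$ is \emph{found}. We repeatedly apply the first applicable rule below.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item \emph{Open} a found node $w\ne v$ that has not been opened, that is, reveal its three picks. If one of them comes after $v$, \emph{abort}. Otherwise the picked nodes become found.
\item Ask a new question of the form ``is the $i$th pick of $w$ equal to $y$?'', where $y$ is found and $w\prec v$ is neither found nor in $Q$. If the answer is yes, $w$ becomes found.
\end{enumerate}
The process ends without aborting exactly when $I_v=1$. In that case the set of opened nodes is $C_v\setminus\{v\}$.

Consider the moment when a node $w$ is about to be opened, and let $\rho_w=\up_v(w)/d(w)$. At most one question about the picks of $w$ has been answered yes. About two of its picks, we therefore know only that they avoid certain nodes, none of which comes after $v$. Given the history, these two picks are independent, and each comes after $v$ with probability at least $\rho_w$. So the process avoids aborting at this step with probability at most $(1-\rho_w)^2\le\exp(-2\rho_w)$.

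It follows that the quantity which equals $\exp(2\sum_{w\text{ opened}}\rho_w)$ before aborting, and $0$ afterwards, is a supermartingale. It starts at $1$ and, after a bounded number of steps, ends at $I_v\exp(2R_v)$.
\end{proof}

Next we bound the contribution of $\varphi_v$. A node $u$ will pay $1/j^2$ to its $j$th neighbor counted from the end of the order. If the neighbors of $v$ in $C_v$ pay little to $v$, then they have many neighbors after $v$, and $R_v$ is large.

\begin{lemma}\label{l:own}
$\sum_v d(v)\,\Ex[I_v(1+R_v)\varphi_v^3]\le2.1\,n$.
\end{lemma}
\begin{proof}
For adjacent nodes $u\prec v$ let $j(u,v)=1+\up_v(u)$, and define
\[
g(v)=\sum_{u\in N(v),\ u\prec v}j(u,v)^{-2}.
\]
These numbers depend on $G$ only. For a fixed $u$, the values $j(u,v)$ are distinct positive integers. Hence $\sum_v g(v)\le\pi^2n/6$.

Suppose that $I_v=1$, and let $P=N(v)\cap C_v$. Every $u\in P$ precedes $v$, so $d(u)\le d(v)$ and
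\[
\sum_{u\in P}j(u,v)=|P|+\sum_{u\in P}\up_v(u)\le d(v)(1+R_v).
\]
By H\"older's inequality,
\[
|P|^3\le\Big(\sum_{u\in P}j(u,v)\Big)^2\sum_{u\in P}j(u,v)^{-2}\le d(v)^2(1+R_v)^2g(v).
\]
As $|P|=\varphi_vd(v)$, this says that $d(v)\varphi_v^3\le(1+R_v)^2g(v)$. For $x\ge0$ we have $(1+x)^3\le\frac54\exp(2x)$, since the maximum of $(1+x)^3\exp(-2x)$ is $27/(8\mathrm e)$. By Lemma~\ref{l:explore}, the sum in the statement is at most
\[
\sum_v g(v)\,\Ex[I_v(1+R_v)^3]\le\frac54\cdot\frac{\pi^2}{6}\,n\le2.1\,n.\qedhere
\]
\end{proof}

Trapped neighbors help a node to survive, and surviving nodes in turn create trapped neighbors for later nodes. We show that this feedback is a contraction.

\begin{lemma}\label{l:trapped}
Let $T=\sum_v d(v)\,\Ex[\tau_v]$ be the expected number of pairs $(u,v)$ such that $u$ is trapped for $v$. Then $T\le51n$.
\end{lemma}
\begin{proof}
We first claim that if $u$ is trapped for $v$, then $u\in C_w$ for some surviving node $w\prec v$.

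Suppose that $Q$ is a cluster of some graph $H_x$, and that its last node $w$ satisfies $w\prec x$. The edges of this cluster are picks of nodes of $Q$, and $H_w^+\subseteq H_x$. So $Q$ is also a cluster of $H_w^+$, and $w$ survives. Taking $x=v$, we see that there is a surviving $w\prec v$ whose cluster in $H_w^+$ contains $u$. Choose the first such $w$. If $u\notin C_w$, then all nodes of the cluster of $u$ in $H_w$ strictly precede $w$. The same observation with $x=w$ then gives an earlier choice, a contradiction. This proves the claim.

Consequently, the number of trapped pairs is at most the sum, over surviving $w$, of $\sum_{u\in C_w}\up_w(u)$. If $I_w=1$, then the neighbors counted by $\psi_w$ precede $w$, so $\up_w(w)\le d(w)(1-\psi_w)$. The other nodes of $C_w$ have degree at most $d(w)$, so they contribute at most $d(w)R_w$. By~\eqref{e:survive},
\begin{equation}\label{e:T}
T\le\sum_w d(w)\,\Ex\big[I_w\psi_w^3(1-\psi_w+R_w)\big].
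\end{equation}
We have $\psi_w\le2\varphi_w$ or $\psi_w\le2\tau_w$. Since $x^2(1-x)\le4/27$ on $[0,1]$, in both cases
\[
\psi_w^3(1-\psi_w+R_w)\le8\varphi_w^3(1+R_w)+2\tau_w\Big(\frac4{27}+R_w\Big).
\]
By Lemma~\ref{l:own}, the first term contributes at most $16.8\,n$ to~\eqref{e:T}. The second contributes
\[
2\sum_w\sum_{u\in N(w)}\Pr[u\text{ trapped for }w]\cdot\Ex\Big[I_w\Big(\frac4{27}+R_w\Big)\,\Big|\,u\text{ trapped for }w\Big].
\]
As $x\le\exp(2x)/(2\mathrm e)$, Lemma~\ref{l:explore} bounds each conditional expectation by $\frac4{27}+\frac1{2\mathrm e}<\frac13$. Therefore $T\le16.8\,n+\frac23T$. Since $T$ is finite, $T\le50.4\,n$.
\end{proof}

\begin{lemma}\label{l:weight}
If $H$ is formed by three picks of each node, then $\Ex[W(H)]\le120n$.
\end{lemma}
\begin{proof}
The weight is at most the total degree of the surviving nodes. Use~\eqref{e:survive} and the inequality $\psi_v^3\le8\varphi_v^3+2\tau_v$. Lemmas~\ref{l:own} and~\ref{l:trapped} give $\Ex[W(H)]\le16.8\,n+102\,n$.
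\end{proof}

\subsection{Reduction of the number of crossing edges}

The next step is a degree-weighted form of the sampling argument of Karger, Klein and Tarjan~\cite{KKT}.

\begin{theorem}\label{t:picks}
Let $k\ge4$, and let each non-isolated node of a simple $n$-node graph make $k$ picks. Then the expected number of crossing edges is at most $120n/(k-3)$.
\end{theorem}
\begin{proof}
Start from the graph of the first three picks of all nodes, and add the remaining picks one at a time. Consider a pick of $u$, and let $y$ be the number of edges $\{u,v\}$ with $v\succ u$ that are crossing just before it. With probability $y/d(u)$ the pick is one of them. It then merges two clusters which both contain a node of degree at least $d(u)$, so the weight drops by at least $d(u)$. The weight never increases, so its conditional expected drop is at least $y$.

An edge that is crossing at the end was crossing all the time, and it was counted in $y$ for each of the $k-3$ added picks of its earlier endpoint. The expected total drop is at most $120n$ by Lemma~\ref{l:weight}.
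\end{proof}

The bound also holds if each node $v$ picks $\min\{k,d(v)\}$ distinct random edges, since these can be coupled to contain $k$ independent picks.

Let each node broadcast four picks, and then broadcast all its crossing edges. The announced edges have the same components as $G$. This proves the following statement, which by Fact~\ref{f:lower} is optimal in both the volume and the number of rounds.

\begin{corollary}\label{c:volume}
With messages of unrestricted length, a spanning forest can be computed without error in two broadcast rounds with expected volume $O(n\log n)$.
\end{corollary}

\noindent\textit{Remark.}
For constant $k$, the bound $O(n)$ does not hold with high probability. Join two cliques of size $n/2$ by a $t$-regular bipartite graph, where $t=\lceil\sqrt{\log n}\rceil$. With probability $\exp(-O(kt))=n^{-o(1)}$, none of the $tn/2$ joining edges is picked.

\medskip
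Such deviations are caused by nodes of large degree only. Let $D=\lceil n^{2/5}\rceil$. A node is \emph{large} if its degree is at least $D$. An edge is \emph{large} if both its endpoints are large, and a cluster is \emph{large} if it contains a large node. All other nodes and edges are \emph{small}.

\begin{lemma}\label{l:whp}
Let $c\ge1$ be an integer constant, and let each node make $k=44(c+1)$ picks. With probability at least $1-n^{-c}$, there are
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item at most $121n/D$ large clusters,
\item at most $122n$ small crossing edges, and
\item at most $n^{1.1}$ crossing edges in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $W_D$ like $W$, with $\min\{D,d(v)\}$ in place of $d(v)$. Adding an edge lowers $W_D$ by an amount between $0$ and $D$. So changing one pick changes $W_D$ by at most $D$. By Lemma~\ref{l:weight} and McDiarmid's inequality, $W_D\le121n$ after three picks per node, except with probability $\exp(-2n/(3D^2))=\exp(-\Omega(n^{1/5}))$. Each large cluster contributes $D$ to $W_D$, which gives (a).

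Now add the fourth picks one at a time. For a small node $u$, let $y_u$ be the number of edges $\{u,v\}$ with $v\succ u$ that are crossing just before the pick of $u$. Let $\xi_u=d(u)$ if the pick is one of them, and $\xi_u=0$ otherwise. This pick lowers $W_D$ by at least $\xi_u$, so $\sum_u\xi_u\le121n$ on the event above. The differences $y_u-\xi_u$ have conditional mean zero and absolute value at most $D$. By Azuma's inequality, their sum exceeds $n$ with probability at most $\exp(-n/(2D^2))$. Each small edge that is crossing at the end is counted in some $y_u$, which gives (b).

Finally, split the picks into $11(c+1)$ independent groups of four picks per node. By Theorem~\ref{t:picks} and Markov's inequality, one group leaves more than $n^{1.1}$ crossing edges with probability at most $120n^{-0.1}$. Property (c) fails only if this happens for all the groups, which has probability $O(n^{-1.1(c+1)})$.
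\end{proof}

\section{Randomized rcast algorithm for spanning forest}\label{s:main}

In the first round the nodes broadcast their picks and degrees, and perform the distribution step. After it, every holder knows which of its edges are crossing and which are small. There are $O(n)$ small crossing edges, so Recover announces all of them in the second round.

The large crossing edges may be too many for this, but they connect few clusters. We give all nodes enough information to simulate Boruvka's algorithm on the large clusters. A set of clusters with many outgoing edges gets one of them from a sparse random sample. A set with few outgoing edges gets all of them from a sketch. Combinations of sampling and sketching of this kind appear in~\cite{GP,HKTZZ}.

Let $L=\lceil n^{3/10}\rceil$ and $q=1/\lceil n^{1/4}\rceil$. The sketches $\sigma_L$ of the large clusters are computed bit by bit by the nodes of $Z$. Assign a distinct node $z_{i,p}\in Z$ to each pair of integers $1\le i\le121n/D$ and $1\le p\le4L\ell$. This is possible because there are only $O(n^{0.9}\log n)$ pairs. The large clusters are numbered in the order of their smallest IDs. For a union $U$ of large clusters, let $\partial^*U$ be the set of large edges in $\partial U$. Algorithm~\ref{a:main} gives the details. If one of its local steps cannot be carried out, the output is arbitrary.

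\begin{algorithm}[h]
\caption{TwoRoundSF, with an integer constant $c\ge1$}\label{a:main}
\begin{algorithmic}[1]
\Statex \textbf{Round 1:}
\State each node $v$ broadcasts $d(v)$ and, if $d(v)>0$, its $44(c+1)$ picks
\State the nodes perform the distribution step
\State each node $v$ sends the $p$th bit of $\sigma_L(\partial\{v\})$ to $z_{i,p}$, for all $i,p$
\Statex \textbf{Round 2:}
\State run Recover$(F)$ with $a=122$, where $F$ is the set of small crossing edges
\State each $z_{i,p}$ broadcasts the xor of the bits received from the $i$th large cluster, if it exists
\State each $w\in A$ \emph{marks} each large crossing edge it holds, independently for each phase $1,\dots,\ell$, with probability $q$
\State\label{l:marks} each $w\in A$ with at most $10(c+1)$ marked edges broadcasts them, with their phases
\Statex \textbf{Local computation at each node:}
\State make each large cluster a separate \emph{group}
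\For{phase $t=1,\dots,\ell$}
\For{each group $U$}
\If{some edge of $\partial^*U$ was announced as marked for phase $t$}
\State select the first such edge
\Else
\State decode $\sigma_L(\partial^*U)$ as a set of at most $L$ edges, and select its first edge, if any
\EndIf
\EndFor
\State merge the groups joined by selected edges
\EndFor
\State output the lexicographically first spanning forest of the picks, $F$ and the selected edges
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
There is a private-coin algorithm in $\rcast(n,2)$ with two rounds and total edge capacity $O(\log n)$, after which all nodes know the same spanning forest of the input graph, with high probability.
\end{theorem}
\begin{proof}
We analyze Algorithm~\ref{a:main} with uniform layouts, and then apply Proposition~\ref{p:table}.

\smallskip\noindent\textbf{Range and edge capacity.}
In Round~1, the distribution step uses only links into nodes outside $Z$, and the sketch bits use only links into $Z$. So every message of a node consists of a common part of $O(\log n)$ bits and one more bit, which is set to $0$ on unused links. The range is $2$. In Round~2, each node broadcasts $O(\log n)$ bits, since the phases of a marked edge form an $\ell$-bit vector.

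\smallskip\noindent\textbf{Information available after Round 2.}
Fix picks that satisfy Lemma~\ref{l:whp}. They are independent of the layouts. By Lemma~\ref{l:whp}(b) and Proposition~\ref{p:recover}, all nodes learn $F$, except with probability $n^{-c}$.

By Lemma~\ref{l:whp}(a) and Fact~\ref{f:sketch}, all nodes learn $\sigma_L(\partial C)$ for each large cluster $C$. The small edges of $\partial C$ belong to $F$, so they can be removed from the sketch. This gives $\sigma_L(\partial^*C)$, and by linearity $\sigma_L(\partial^*U)$ for every union $U$ of large clusters.

An edge is marked for some phase with probability at most $\ell q$. Apply~\eqref{e:layout} with $A'=\{w\}$ and $B'=B$. By Lemma~\ref{l:whp}(c), the probability that some $w\in A$ has at least $10(c+1)$ marked edges is at most
\[
n\left(\frac{n^{1.1}\ell q}{h}\right)^{10(c+1)}\le n\cdot\big(n^{-0.1}\big)^{10(c+1)}=n^{-c}.
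\]
Otherwise all marks are announced in line~\ref{l:marks}.

\smallskip\noindent\textbf{Correctness.}
Consider an ideal version of the local computation, which sees all marks and is given the true set $\partial^*U$ instead of decoding it. Its groups at the start of phase $t$ are independent of the marks for phase $t$. So the probability that, in some phase, some group $U$ with $|\partial^*U|>L$ has no edge of $\partial^*U$ marked for that phase is at most
\[
\ell n(1-q)^L=\exp(-\Omega(n^{1/20}))\le n^{-c}.
\]
Outside the bad events listed so far, every set that has to be decoded has at most $L$ edges. By Fact~\ref{f:sketch}, the real computation then coincides with the ideal one.

Both endpoints of a large edge lie in large clusters. So in each phase every group with $\partial^*U\ne\emptyset$ merges with another such group, and the number of these groups at least halves. After $\ell$ phases there is at most one of them, and hence none. Thus the endpoints of every large edge are connected by picks and selected edges. Every small edge lies inside a cluster or belongs to $F$. The known edges therefore have the same components as $G$, and all nodes output the same spanning forest.

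Together with Proposition~\ref{p:table}, the error probability is at most $5n^{-c}$, where $c$ is arbitrary.
\end{proof}

Combining Theorem~\ref{t:main} with Fact~\ref{f:lower}, we obtain the following.

\begin{corollary}\label{c:exact}
Let $2\le r\le n$, and consider algorithms that succeed with high probability. The round complexity of connectivity, of connected components and of spanning forest in $\rcast(n,r)$ is exactly two. For the last two problems, the optimal total edge capacity is $\Theta(\log n)$ whenever at least two rounds are allowed.
\end{corollary}

\section{Randomized rcast algorithm for edge connectivity}

Ghaffari, Nowicki and Thorup~\cite{GNT} observed that a constant number of picks per node avoids a given nontrivial minimum cut with constant probability. By Theorem~\ref{t:picks}, the graph obtained by contracting the clusters is typically small enough to be announced completely.

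\begin{theorem}\label{t:cut}
For each constant $\varepsilon>0$, there is a private-coin algorithm in $\rcast(n,2)$ with two rounds and total edge capacity $O(\log n)$, after which all nodes know the edge connectivity and a minimum cut of the input graph with probability at least $1-\varepsilon$.
\end{theorem}
\begin{proof}
Assume that $\varepsilon<1$. Let $p=4^{-8}$ and $a=240/p$. We run $\lceil(2/p)\ln(2/\varepsilon)\rceil$ independent trials, each with four picks per node. In Round~1, the nodes broadcast their degrees and picks, and perform a single distribution step. In Round~2, they run Recover on the set of all crossing edges of each trial. The counts sent by $A$ reveal the size of this set, and trials with more than $an$ crossing edges are discarded. By Proposition~\ref{p:recover}, all remaining trials are decoded with high probability.

The nodes now know the size of every cut that splits no cluster of some remaining trial, and of every cut around a single node. They output the smallest of these cuts.

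Let $\lambda$ be the edge connectivity and $\delta$ the minimum degree. If $\lambda=\delta$, the output is correct. Otherwise $\lambda<\delta$. Fix a minimum cut; both its sides have at least two nodes. Let $x(v)$ be the number of cut edges at $v$. Then $x(v)\le d(v)/2$, since otherwise moving $v$ to the other side would give a smaller cut. As $1-y\ge4^{-y}$ on $[0,1/2]$, a trial picks no edge of the cut with probability
\[
\prod_v\Big(1-\frac{x(v)}{d(v)}\Big)^4\ge4^{-4\sum_vx(v)/\delta}=4^{-8\lambda/\delta}\ge p.
\]
By Theorem~\ref{t:picks} and Markov's inequality, a trial is discarded with probability at most $p/2$. So each trial preserves the cut and is kept with probability at least $p/2$. Some trial does so with probability at least $1-\varepsilon/2$. Proposition~\ref{p:table} completes the proof.
\end{proof}

The edge connectivity determines whether $G$ is connected. By Fact~\ref{f:lower}(b), two rounds are therefore necessary for $\varepsilon\le1/4$.

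\section{Conclusions}

For randomized spanning forest algorithms, the relationship between adaptiveness and communication has a single step. One round costs $\Omega(\log^3n)$ bits per link, two rounds with range $2$ cost $\Theta(\log n)$, and further rounds save at most a constant factor. The expected volume of broadcast algorithms behaves in the same way.

Our argument uses randomization and ignores edge weights. We do not know whether two rounds with $O(\log n)$-bit messages suffice for MSF, or for a deterministic spanning forest algorithm. It would also be useful to replace the tables of Proposition~\ref{p:table} by an explicit construction.

\begin{thebibliography}{99}\small

\bibitem{AGM} K.~J. Ahn, S.~Guha, and A.~McGregor. Analyzing graph structure via linear measurements. In \emph{SODA}, 2012.

\bibitem{ACK} S.~Assadi, D.~Chakrabarty, and S.~Khanna. Graph connectivity and single element recovery via linear and OR queries. arXiv:2007.06098, 2020.

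\bibitem{BARR} F.~Becker, A.~Fern\'andez Anta, I.~Rapaport, and E.~R\'emila. Brief announcement: A hierarchy of congested clique models, from broadcast to unicast. In \emph{PODC}, 2015.

\bibitem{BMNRST} F.~Becker, M.~Matamala, N.~Nisse, I.~Rapaport, K.~Suchan, and I.~Todinca. Adding a referee to an interconnection network: What can(not) be computed in one round. In \emph{IPDPS}, 2011.

\bibitem{GNT} M.~Ghaffari, K.~Nowicki, and M.~Thorup. Faster algorithms for edge connectivity via random 2-out contractions. In \emph{SODA}, 2020.

\bibitem{GP} M.~Ghaffari and M.~Parter. MST in log-star rounds of congested clique. In \emph{PODC}, 2016.

\bibitem{GM} M.~T. Goodrich and M.~Mitzenmacher. Invertible Bloom lookup tables. In \emph{Allerton}, 2011.

\bibitem{HPPSS} J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and M.~Scquizzato. Toward optimal bounds in the congested clique: Graph connectivity and MST. In \emph{PODC}, 2015.

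\bibitem{HKTZZ} J.~Holm, V.~King, M.~Thorup, O.~Zamir, and U.~Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. In \emph{FOCS}, 2019.

\bibitem{JN17} T.~Jurdzi\'nski and K.~Nowicki. MSF and connectivity in limited variants of the congested clique. arXiv:1703.02743, 2017.

\bibitem{JN18} T.~Jurdzi\'nski and K.~Nowicki. MST in $O(1)$ rounds of congested clique. In \emph{SODA}, 2018. arXiv:1707.08484.

\bibitem{KKT} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.

\bibitem{Len} C.~Lenzen. Optimal deterministic routing and sorting on the congested clique. In \emph{PODC}, 2013.

\bibitem{LPPP} Z.~Lotker, E.~Pavlov, B.~Patt-Shamir, and D.~Peleg. MST construction in $O(\log\log n)$ communication rounds. In \emph{SPAA}, 2003.

\bibitem{MPRT} P.~Montealegre, S.~Perez-Salazar, I.~Rapaport, and I.~Todinca. Graph reconstruction in the congested clique. arXiv:1706.03107, 2017.

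\bibitem{NY} J.~Nelson and H.~Yu. Optimal lower bounds for distributed and streaming spanning forest computation. In \emph{SODA}, 2019.

\bibitem{New} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 39(2), 1991.

\bibitem{Now} K.~Nowicki. A deterministic algorithm for the MST problem in constant rounds of congested clique. In \emph{STOC}, 2021. arXiv:1912.04239.

\bibitem{Rob} P.~Robinson. What can we compute in a single round of the congested clique? arXiv:2210.02638. Brief announcement in \emph{PODC}, 2023.

\bibitem{Yu} H.~Yu. Tight distributed sketching lower bound for connectivity. In \emph{SODA}, 2021. arXiv:2007.12323.

\end{thebibliography}

\section{Appendix}
\subsection{Proof of Fact~\ref{f:lower}}

(a) Let $G$ be a uniformly random perfect matching on the first $2\lfloor n/2\rfloor$ nodes. It has entropy $\Theta(n\log n)$ and is determined by its components. The input of node $1$ has entropy $O(\log n)$, and the random bits are independent of $G$. By Fano's inequality, the messages received by node $1$ have entropy $\Omega(n\log n)$. With total edge capacity $\beta$, they can be encoded in $O(n\beta)$ bits. In a broadcast algorithm with self-delimiting messages, their entropy is at most the expected volume.

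(b) Yu~\cite{Yu} proved the following. Suppose that each node sends one message to a referee, based on its neighborhood and on shared randomness, and that the referee decides connectivity with error probability at most $1/4$. Then, on some graph, the expected average message length is $\Omega(\log^3n)$.

As observed in~\cite{MPRT}, a one-round congested clique algorithm yields such a protocol. Each node sends to the referee its message for node $1$, and one bit saying whether it is adjacent to node $1$. The referee then simulates node $1$. Both bounds follow. \qed

\end{document}
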